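\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{Adaptive tuning of Metropolis-Hastings algorithms\\ and the envelope of the large deviation rate functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large deviation rate function of the empirical measure has been proposed as a criterion for tuning Metropolis-Hastings algorithms (Milinanni, 2024). The main obstacle is that the rate functions of different hyperparameters cross, so that the best hyperparameter depends on which error one wants to avoid.

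We show that no choice has to be made. We construct an adaptive scheme whose empirical measure, weighted by exponential holding times, has as its rate function the pointwise supremum of the rate functions of all fixed hyperparameters. No slowly adapting scheme does better at any measure. For the unweighted empirical measure the same upper bound holds, and it is optimal up to an error of the size incurred by independent sampling. On compact spaces we also determine which convex rate functions adaptation can attain for the unweighted measure. In an example in dimension $d$, the adaptively tuned Random Walk Metropolis algorithm has a dimension-free error exponent, whereas every fixed tuning has an exponent of order at most $1/d$.
\end{abstract}

\section{Introduction}
The Metropolis-Hastings (MH) algorithm approximates a target distribution $\pi$ by the empirical measure $L^n=\frac1n\sum_{k=1}^n\delta_{X_k}$ of a Markov chain. Its transition kernel $K_p$ depends on a hyperparameter $p\in P$, such as a step size or a proposal covariance, and the quality of the approximation depends strongly on how $p$ is chosen.

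Large deviation theory \cite{DV75} measures this quality through a rate function $I_p$: the probability that $L^n$ is close to a wrong measure $\mu$ is roughly $e^{-nI_p(\mu)}$. The approach has given clear answers when the rate function is monotone in the parameter at every $\mu$. This is the case for the swap rate of parallel tempering \cite{DLPD12}, for irreversible perturbations of Langevin dynamics \cite{RS15}, and for the switching rate of the zig-zag process \cite{BNS21}.

For MH chains, a large deviation principle (LDP) was established by Milinanni and Nyquist \cite{MN24a,MN24b}. Milinanni \cite{M24} then proposed to tune the algorithm by solving
\begin{equation}\label{eq:maxmin}
\sup_{p\in P}\ \inf_{\mu\notin B_\varepsilon(\pi)}I_p(\mu).
\end{equation}
As a practical substitute, that paper derives an explicit lower bound $\ell_p\le I_p$ and maximizes $\ell_p(\mu)$ at a fixed test measure $\mu$. It also identifies the main difficulty: there is no monotonicity here, and different test measures select different hyperparameters.

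The goal of this paper is to remove this difficulty. We let the algorithm use its own running empirical measure as the test measure, and prove that a smoothed version of this rule is optimal for all test measures at once.

The result is exact for the empirical measure $M^n$ in which the states are weighted by independent exponential holding times. This is the occupation measure of the continuous-time MH chain up to its $n$-th step. For a fixed $p$, the rate function of $M^n$ turns out to be the lower bound $\ell_p$ of \cite{M24}. Our main result, Theorem~\ref{thm:main}, states that a single adaptive scheme has the rate function
\begin{equation}\label{eq:envelope}
\ell^*(\mu)=\sup_{p\in P}\ell_p(\mu),
\end{equation}
and that no slowly adapting scheme has a larger rate at any $\mu$. The tuning problem for $M^n$ therefore has a solution that does not depend on the error criterion. Its value for the criterion \eqref{eq:maxmin} is obtained by exchanging the supremum and the infimum. The assumptions are those of \cite{M24}, together with compactness of $P$, continuity in $p$ and a square integrable initial density.

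For the unweighted measure $L^n$ we prove the same upper bound. At confidence level $1-e^{-nt}$, the resulting error radius is optimal up to $\sqrt{t/2}$, which is the radius that Hoeffding's inequality gives for one indicator function under independent sampling. The literal analogue of \eqref{eq:envelope} is false, because $\sup_pI_p$ is in general unattainable. Theorem~\ref{thm:attain} gives the correct statement, in the form of a necessary and sufficient condition for a convex rate function to be attainable.

Adaptive MCMC goes back to \cite{HST01}. Its theory is mostly concerned with laws of large numbers and central limit theorems, which show that an adaptive chain performs as well as the fixed kernel to which it converges \cite{AM06,LV24}. The closest large deviation result is that of Budhiraja, Waterbury and Zoubouloglou \cite{BWZ23}. They prove an LDP for finite-state chains whose kernel is a given affine function of the empirical measure, with a rate function defined by a discounted control problem. That rate function is at most the one obtained by freezing the kernel at $\mu$, since the chain may reach $\mu$ along a path that misleads the adaptation. The main point of our upper bound is that the adaptation can be designed so that no such path is cheaper. In ranking and selection, by contrast, tracking the rate-optimal static rule has fundamental limitations \cite{LW26}. To our knowledge, the optimal rate function of adaptive MCMC has not been identified before.

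Several ingredients come from other areas. Feedback from a running average is used to improve large deviation performance in the dynamic importance sampling of Dupuis and Wang \cite{DW04}. Our rule is the exponential weights algorithm \cite{CL06}, analyzed through its continuous-time potential as in \cite{S09}, and Theorem~\ref{thm:attain} is modeled on Blackwell's approachability theorem \cite{B56}. We combine these ideas with operator norm bounds of the type used in \cite{L98}, applied on a space that includes the statistics driving the adaptation.

The paper is organized as follows. Section~\ref{sec:prelim} contains the notation, the class of tuning schemes and the results we build on. In Section~\ref{sec:rep} we derive representations of $\ell_p$ and $\ell^*$. Section~\ref{sec:scheme} describes the scheme and proves the upper bound, and Section~\ref{sec:lower} proves the lower bound. The main theorems are gathered in Section~\ref{sec:main}. We end in Section~\ref{sec:example} with an example in which adaptation gains a factor of order $d$.

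\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The state space $S$ is a locally compact separable metric space, and $\pi\in\cP(S)$ has full support. We write $\mu(f)=\int f\,d\mu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\pi)$. The set of continuous functions on $S$ bounded away from $0$ and $\infty$ is denoted by $\cU$.

Spaces of probability measures carry the L\'evy-Prohorov metric $\dist$. The open ball of radius $\varepsilon$ around $\pi$ is $B_\varepsilon(\pi)$, and $A^\delta$ is the open $\delta$-neighborhood of a set $A$. If $R$ denotes relative entropy, then by Pinsker's inequality
\begin{equation}\label{eq:pinsker}
\dist(\nu,\mu)\le\|\nu-\mu\|_{TV}:=\sup_A|\nu(A)-\mu(A)|\le\sqrt{R(\nu\,\|\,\mu)/2}.
\end{equation}

\subsection{Metropolis-Hastings kernels and tuning schemes}
Let $P$ be a compact metric space. We consider Markov kernels $K_p$, $p\in P$, satisfying the following assumptions.
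\begin{itemize}
\item[(H1)] $K_p(x,dy)=q_p(x,y)\pi(dy)+r_p(x)\delta_x(dy)$, where $q_p(x,y)=q_p(y,x)>0$ and $r_p(x)\ge0$ are jointly continuous in all their arguments.
\item[(H2)] For each $p$ there is a measurable, locally bounded $V_p\ge1$ such that $K_pV_p/V_p$ is bounded and vanishes at infinity.
\end{itemize}
By (H1), each $K_p$ is $\pi$-reversible. For an MH algorithm with proposal density $J_p$,
\[
q_p(x,y)=\min\Big\{\frac{J_p(y|x)}{\pi(y)},\frac{J_p(x|y)}{\pi(x)}\Big\},
\]
and (H1) holds if $\pi(x)$ and $J_p(y|x)$ are positive and jointly continuous. Assumption (H2) is the Lyapunov condition (A.3) of \cite{MN24a}. It holds with $V_p=1$ when $S$ is compact, and it is verified in \cite{MN24b} for classes of independence and Langevin samplers on $\RR^d$. By Scheff\'e's lemma, (H1) implies that $K_pu(x)$ is continuous in $(p,x)$ for $u\in\cU$.

We allow the hyperparameter to be drawn at random at each step. For $\theta$ in the compact space $\Theta=\cP(P)$, let $K_\theta=\int K_p\,\theta(dp)$. The family $\{K_\theta\}$ again satisfies (H1).

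A \emph{tuning scheme} is a process $(X_k,\tau_k,\theta_k)$ with values in $S\times(0,\infty)\times\Theta$, adapted to a filtration $(\mathcal F_k)$, such that for $k\ge1$ the conditional law of $(X_k,\tau_k)$ given $\mathcal F_{k-1}$ is
\[
K_{\theta_{k-1}}(X_{k-1},dx)\,e^{-t}dt .
\]
We always assume that the law of $X_0$ has a density in $L^2(\pi)$. With $T_n=\tau_1+\dots+\tau_n$, the unweighted and weighted empirical measures are
\[
L^n=\frac1n\sum_{k=1}^n\delta_{X_k},\qquad M^n=\frac1{T_n}\sum_{k=1}^n\tau_k\delta_{X_k}.
\]
We call a scheme \emph{slow} if, for every $C<\infty$, there are deterministic numbers $\gamma_n\to0$ such that
\begin{equation}\label{eq:slow}
\frac1n\sum_{k=1}^n\dist(\theta_k,\theta_{k-1})\le\gamma_n\qquad\text{a.s. on }\{T_n\le Cn\}.
\end{equation}
This is a pathwise version of the waning adaptation condition of \cite{LV24}. It covers fixed kernels, pilot runs, adaptation at a fixed sparse set of times, and stochastic approximation with bounded increments and vanishing step sizes. The parameter $\theta_k$ need not converge, and it may depend on $\pi$ and on the past in any way.

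\subsection{The rate function and its lower bound}
For a fixed MH kernel satisfying Assumptions (A.1)--(A.3) of \cite{MN24a}, the sequence $\{L^n\}$ satisfies an LDP with speed $n$ and rate function
\begin{equation}\label{eq:Ip}
I_p(\mu)=\inf_{\gamma}R(\gamma\,\|\,\mu\otimes K_p)=\sup_{u\in\cU}\ -\int\log\frac{K_pu}{u}\,d\mu ,
\end{equation}
where $\gamma$ ranges over the probability measures on $S\times S$ with both marginals equal to $\mu$ \cite{MN24a,M24}.

For a finite measure $\mu$ with Lebesgue decomposition $\mu=\phi\pi+\mu_s$, define
\begin{equation}\label{eq:kappa}
\kappa_p(\mu)=\iint\sqrt{\phi(x)\phi(y)}\,q_p(x,y)\,\pi(dx)\pi(dy)+\mu(r_p).
\end{equation}
For $\mu\in\cP(S)$, set $\ell_p(\mu)=-\log\kappa_p(\mu)$. If $\mu=\phi\pi\in\cP(S)$, then
\begin{equation}\label{eq:dirichlet}
\kappa_p(\mu)=\langle\sqrt\phi,K_p\sqrt\phi\rangle=1-\frac12\iint\big(\sqrt{\phi(x)}-\sqrt{\phi(y)}\big)^2K_p(x,dy)\pi(dx),
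\end{equation}
so $\ell_p$ extends the lower bound of \cite[Section 4.3]{M24}. We define $\kappa_\theta$ and $\ell_\theta$ in the same way. Since $\kappa_\theta=\int\kappa_p\,\theta(dp)$, the envelope \eqref{eq:envelope} satisfies $\ell^*=\sup_{\theta\in\Theta}\ell_\theta$.

\section{Representations of the lower bound and its envelope}\label{sec:rep}
Fix a countable, uniformly dense set $\mathcal H\subset C_c(S)$, and let $\cU_0=\{e^h:h\in\mathcal H\}$. The next formula is a form of the known expression for the rate function of a reversible jump process \cite{DV75,DL15}. We include a proof under our assumptions.

\begin{proposition}[Variational formula]\label{prop:var}
For every finite measure $\mu$,
\[
\kappa_p(\mu)=\inf_{u\in\cU}\int\frac{K_pu}{u}\,d\mu=\inf_{u\in\cU_0}\int\frac{K_pu}{u}\,d\mu .
\]
In particular, $\ell_p$ and $\ell^*$ are convex and lower semicontinuous, and $\ell_p\le I_p$.
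\end{proposition}

\begin{proof}
For any measurable $u$ bounded away from $0$ and $\infty$,
\begin{equation}\label{eq:split}
\int\frac{K_pu}{u}\,d\mu=\mu(r_p)+\iint\frac{u(y)}{u(x)}\,q_p(x,y)\,\pi(dy)\mu(dx).
\end{equation}
Drop $\mu_s$ from the double integral, symmetrize in $(x,y)$, and apply the arithmetic-geometric mean inequality. This shows that \eqref{eq:split} is at least $\kappa_p(\mu)$.

Conversely, let $u_m=m^2$ on a $\pi$-null set carrying $\mu_s$, and $u_m=(\sqrt\phi\vee m^{-1})\wedge m$ elsewhere. The contribution of $\mu_s$ to the double integral is at most $\mu_s(S)/m$. Off the null set, $\phi(x)u_m(y)/u_m(x)$ is bounded by $\phi(x)+\phi(y)$ and converges to $\sqrt{\phi(x)\phi(y)}$. Hence \eqref{eq:split} converges to $\kappa_p(\mu)$ along $u_m$. By Lusin's theorem, each $\log u_m$ is the $(\mu+\pi)$-a.e.\ limit of a uniformly bounded sequence in $\mathcal H$. Dominated convergence in \eqref{eq:split} now gives the formula.

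Thus $\kappa_p$ is concave and upper semicontinuous. The inequality $\ell_p\le I_p$ follows from \eqref{eq:Ip} and Jensen's inequality.
\end{proof}

Call $\mu\in\cP(S)$ \emph{regular} if $\mu=g^2\pi$, where $g\ge0$ is bounded away from $0$ and $\infty$ on a compact set and vanishes outside that set.

\begin{proposition}[Approximation by regular measures]\label{prop:approx}
For every $\mu\in\cP(S)$ there are regular measures $\mu_m\to\mu$ with $\limsup_m\ell^*(\mu_m)\le\ell^*(\mu)$.
\end{proposition}

\begin{proof}
Since $\pi$ has full support, there are bounded, compactly supported $\psi_m\ge0$ with $\psi_m\pi\to\mu_s$ weakly. Take compact sets $C_m\uparrow S$ such that $C_m$ contains the support of $\psi_m$, and set
\[
\phi_m=(\phi\wedge m+\psi_m+1/m)\one_{C_m}.
\]
Then $\phi_m\pi\to\mu$ weakly. The family $\{r_p\}$ is uniformly bounded and equicontinuous, so $\pi(\phi_mr_p)\to\mu(r_p)$ uniformly in $p$. Moreover, $\sqrt{\phi_m}\ge\sqrt{\phi\wedge m}\,\one_{C_m}$, the right side converges to $\sqrt\phi$ in $L^2(\pi)$, and the integral operator with kernel $q_p$ is a contraction of $L^2(\pi)$. Hence $\liminf_m\inf_p\kappa_p(\phi_m\pi)\ge\inf_p\kappa_p(\mu)$. Normalizing $\phi_m\pi$ gives $\mu_m$.
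\end{proof}

We now describe $\ell^*$ by countably many test functions. Let $P_0\subset P$ be countable and dense. The \emph{dictionary} $(p_j,w_j)_{j\ge1}$ consists of one pair $(p_1,w_1)$ with $w_1\equiv1$ and $p_1$ arbitrary, followed by an enumeration of the pairs
\begin{equation}\label{eq:dict}
\Big(p,\ \frac{K_p(u+aV_p)}{u+aV_p}+a\Big),\qquad p\in P_0,\quad u\in\cU_0,\quad a\in\{1,\tfrac12,\tfrac13,\dots\}.
\end{equation}
Each $w_j$ is bounded away from $0$ and $\infty$.

\begin{proposition}[Finitely many tests suffice]\label{prop:finite}
For all $t\ge0$ and $\delta>0$ there is an $N$ such that every $\mu\in\cP(S)$ at distance at least $\delta$ from $\{\ell^*\le t\}$ satisfies $\min_{j\le N}\mu(w_j)\le e^{-t}$.
\end{proposition}

\begin{proof}
Otherwise there are measures $\mu_N$, at distance at least $\delta$ from $\{\ell^*\le t\}$, with $\mu_N(w_j)>e^{-t}$ for all $j\le N$. Along a subsequence, $\mu_N$ converges vaguely to a sub-probability measure $\mu$. We claim that
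\begin{equation}\label{eq:claim}
\kappa_p(\mu)\ge e^{-t}\qquad\text{for all }p\in P.
\end{equation}

Fix $p\in P_0$, $u\in\cU_0$ and $\sigma>0$, and let $b$ bound both $K_pu/u$ and $K_pV_p/V_p$. Choose a compact set $C$ with $\mu(S\setminus C^\circ)<\sigma$. For small $a<\sigma$, the function $w$ in \eqref{eq:dict} is at most $K_pu/u+\sigma$ on $C$, and at most $b+\sigma$ everywhere. Since $K_pV_p\ge1$, we also have
\[
w\le a+(1+\|u\|_\infty/a)\,K_pV_p/V_p ,
\]
so $w\le\sigma$ outside a compact set $C'\supset C$. Therefore
\[
w\le\sigma+\frac{K_pu}{u}\one_C+b\,\one_{C'\setminus C^\circ}.
\]
The last two terms are upper semicontinuous with compact support. Vague convergence gives
\[
e^{-t}\le\limsup_N\mu_N(w)\le\sigma+\mu(K_pu/u)+b\sigma .
\]
Let $\sigma\to0$, extend to all $p\in P$ by continuity, and apply Proposition~\ref{prop:var}. This proves \eqref{eq:claim}.

If $\mu(S)=1$, then $\mu_N\to\mu$ weakly and $\ell^*(\mu)\le t$, a contradiction. If $\mu(S)<1$, take $\psi\in C_c(S)$ with $0\le\psi\le1$ and $\mu(1-\psi)<\delta/3$, and define the probability measures
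\[
\mu_N'=\mu+\frac{1-\mu(S)}{\mu_N(1-\psi)}\,(1-\psi)\mu_N .
\]
By \eqref{eq:kappa}, $\kappa_p$ is monotone in the measure, so \eqref{eq:claim} gives $\ell^*(\mu'_N)\le t$. On the other hand, $\psi\mu_N\to\psi\mu$ weakly, and the total variation of the difference between $\mu_N'$ and $\psi\mu+(1-\psi)\mu_N$ is at most $2\mu(1-\psi)+o(1)$. Hence $\dist(\mu_N,\mu_N')<\delta$ for large $N$, again a contradiction.
\end{proof}

\section{An adaptive tuning scheme}\label{sec:scheme}
\subsection{The scheme}
By Proposition~\ref{prop:var}, maximizing $\ell_p(\mu)$ over $p$ amounts to finding a pair in the dictionary for which $\mu(w_j)$ is small. Algorithm~\ref{alg} does this with a soft minimum, taking for $\mu$ the empirical measure of the current epoch. It has a \emph{weighted} version, with $s_k=\tau_k$, and an \emph{unweighted} version, with $s_k=1$.

\begin{algorithm}[ht]
\caption{Tuning scheme for MH based on the running empirical measure}\label{alg}
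\begin{algorithmic}[1]
\For{epoch $i=1,2,\dots$}
\State Set $\eta=2^{-i/2}$ and $\cJ_i=\{j\le i:\ 1/i\le w_j\le i\text{ on }S\}$.
\State Draw a fresh score vector $Z$ uniformly from $[0,1]^{\cJ_i}$.
\For{the next $2^i$ values of $k$}
\State Draw $j\in\cJ_i$ with probability $\alpha_j(Z)=e^{-\eta Z^j}/\sum_{l\in\cJ_i}e^{-\eta Z^l}$.
\State Generate $X_k$ from $X_{k-1}$ by one MH step with hyperparameter $p_j$.
\State Set $Z^l\gets Z^l+s_kw_l(X_k)$ for all $l\in\cJ_i$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

This is a tuning scheme with $\theta=\sum_j\alpha_j(Z)\delta_{p_j}$. Within epoch $i$, step $k$ multiplies each $\alpha_j$ by at least $e^{-\eta is_k}$, so it changes $\theta$ by at most $\min\{1,i2^{-i/2}s_k\}$ in total variation. At most $\log_2(n+1)$ epochs begin by time $n$. Since $i2^{-i/2}\to0$, both versions are slow.

\subsection{An operator bound for adaptive chains}
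For a measurable $w:S\to(0,\infty)$, write $K_\theta\preceq w$ if
\[
\int\frac{(K_\theta h)^2}{w}\,d\pi\le\int wh^2\,d\pi\qquad\text{for all measurable }h\ge0 .
\]
When $w$ is bounded away from $0$ and $\infty$, this says that $w^{-1/2}K_\theta w^{-1/2}$ is a contraction of $L^2(\pi)$. The relation is preserved when $w$ is increased.

\begin{lemma}\label{lem:order}
The set of pairs $(\theta,w)$ with $K_\theta\preceq w$ is convex, and $K_{p_j}\preceq w_j$ for every $j$.
\end{lemma}

\begin{proof}
The first claim follows from the convexity of $(y,w)\mapsto y^2/w$. For the second, let $u>0$ with $K_pu<\infty$. By the Cauchy-Schwarz inequality, $(K_ph)^2\le K_pu\cdot K_p(h^2/u)$. By reversibility,
\[
\int\frac{u}{K_pu}(K_ph)^2d\pi\le\int u\,K_p(h^2/u)\,d\pi=\int\frac{K_pu}{u}h^2\,d\pi .
\]
Thus $K_p\preceq K_pu/u$, and each $w_j$ dominates a function of this form.
\end{proof}

The next lemma extends such operator bounds to adaptive chains. It uses two facts: a Metropolis step does not change the scores, and an update of the scores is a translation, which preserves Lebesgue measure.

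\begin{lemma}\label{lem:lift}
Let $F:S\to\RR^N$, $\vartheta:\RR^N\to\Theta$, $w:S\times\RR^N\to[1/B,B]$ and $\chi:S\times\RR^N\times\RR_+\to\RR_+$ be measurable, with $K_{\vartheta(z)}\preceq w(\cdot,z)$ for all $z$. Let $s\ge0$ be a random variable such that, for all $x$ and $z$,
\begin{equation}\label{eq:schur}
\begin{aligned}
\EE\big[\chi(x,z,s)\,w(x,z+sF(x))\big]&\le\beta,\\
\EE\big[\chi(x,z-sF(x),s)\,w(x,z-sF(x))\big]&\le\beta.
\end{aligned}
\end{equation}
Consider the chain with $X_0=x$, with $Z_0$ uniform on $[0,1]^N$, and with
\[
X_k\sim K_{\vartheta(Z_{k-1})}(X_{k-1},\cdot),\qquad Z_k=Z_{k-1}+s_kF(X_k),
\]
where the $s_k$ are fresh independent copies of $s$. Then, for every $h\ge0$ and every Borel set $A\subset\RR^N$ of Lebesgue measure $|A|$,
\[
\Big\|\,x\mapsto\EE_x\Big[h(X_m)\one_A(Z_m)\prod_{k=1}^m\chi(X_k,Z_{k-1},s_k)\Big]\Big\|_2\le B\,|A|^{1/2}\beta^m\|h\|_2 .
\]
\end{lemma}

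\begin{proof}
For $G\ge0$ on $S\times\RR^N$, define $\|G\|_\pm^2=\iint G^2w^{\pm1}\,d\pi\,dz$ and
\[
\mathcal KG(x,z)=\int G(y,z)K_{\vartheta(z)}(x,dy),\qquad
\mathcal TG(x,z)=\EE\big[\chi(x,z,s)\,G(x,z+sF(x))\big].
\]
Applying $K_{\vartheta(z)}\preceq w(\cdot,z)$ for each $z$ gives $\|\mathcal KG\|_-\le\|G\|_+$. By Cauchy-Schwarz and the first bound in \eqref{eq:schur},
\[
\mathcal TG(x,z)^2\le\beta\,\EE\big[\chi(x,z,s)\,(G^2/w)(x,z+sF(x))\big].
\]
Multiply by $w(x,z)$, integrate, and substitute $z'=z+sF(x)$ for fixed $x$ and $s$. The second bound in \eqref{eq:schur} then gives $\|\mathcal TG\|_+\le\beta\|G\|_-$. Hence $\|(\mathcal K\mathcal T)^mG\|_-\le\beta^m\|G\|_-$.

Take $G(x,z)=h(x)\one_A(z)$, so that $\|G\|_-\le B^{1/2}|A|^{1/2}\|h\|_2$. By the Markov property, the function in the statement is $x\mapsto\int_{[0,1]^N}(\mathcal K\mathcal T)^mG(x,z)\,dz$. By Jensen's inequality, its norm is at most $B^{1/2}\|(\mathcal K\mathcal T)^mG\|_-$.
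\end{proof}

\subsection{Upper bound for the scheme}

\begin{proposition}[Exponential bound for each test function]\label{prop:upper}
Let $\mu^n=M^n$ for the weighted version of Algorithm~\ref{alg}, and $\mu^n=L^n$ for the unweighted version. For every fixed $j$ and $c\in(0,1]$,
\[
\PP\big(\mu^n(w_j)\le c\big)\le c^n\exp\{O(\sqrt n\log n)\}.
\]
\end{proposition}

\begin{proof}
Set $\xi_k=c^{-1}\exp\{s_k(1-w_j(X_k)/c)\}$. On the event in question, $\prod_{k\le n}\xi_k\ge c^{-n}$. Also, $\PP(\sum_{k\le n}s_k>n^2)\le2^ne^{-n^2/2}$. It therefore suffices to prove
\begin{equation}\label{eq:moment}
\EE\Big[\one\Big\{\sum_{k\le n}s_k\le n^2\Big\}\prod_{k\le n}\xi_k\Big]\le\exp\{O(\sqrt n\log n)\}.
\end{equation}

Consider an epoch $i$ with $j\in\cJ_i$. We apply Lemma~\ref{lem:lift} with $N=|\cJ_i|\le i$, $B=i$, $F=(w_l)_{l\in\cJ_i}$ and
\[
\vartheta(z)=\sum_l\alpha_l(z)\delta_{p_l},\qquad w(x,z)=\sum_l\alpha_l(z)w_l(x).
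\]
Lemma~\ref{lem:order} gives $K_{\vartheta(z)}\preceq w(\cdot,z)$. Let
\[
\Phi(z)=-\frac1\eta\log\sum_le^{-\eta z^l},\qquad
\chi(x,z,s)=\frac1c\exp\Big\{s-\frac{\Phi(z+sF(x))-\Phi(z)}{c}\Big\}.
\]
To verify \eqref{eq:schur}, fix $x$ and $z$, and put $\omega(t)=w(x,z+tF(x))$. Since $\nabla\Phi=\alpha$, we have $\omega(t)=\frac d{dt}\Phi(z+tF(x))$. If $s$ is exponential, the two expectations in \eqref{eq:schur} are
\[
\int_0^\infty\frac{\omega(\pm s)}{c}\exp\Big\{-\frac1c\int_0^s\omega(\pm t)\,dt\Big\}ds=1 .
\]
If $s=1$, then $\chi=c^{-1}e^{1-y/c}\le1/y$, where $y$ is the integral of $\omega$ over $[0,1]$ or $[-1,0]$, respectively. Now $-\omega'/\eta$ is the variance of $(w_l(x))_l$ under the weights $\alpha(z+tF(x))$, so $|\omega'|\le\eta i\,\omega$. Thus $\omega$ varies by a factor of at most $e^{\eta i}$ on a unit interval. In both cases \eqref{eq:schur} holds with $\beta=e^{\eta i}$.

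Number the steps of the epoch from $1$, and let $m\le2^i$. We have $\Phi(Z_0)\ge-\eta^{-1}\log i$ and
\[
\Phi(Z_m)\le Z_m^j\le1+\sum_{k\le m}s_kw_j(X_k).
\]
The increments of $\Phi$ telescope, and so
\[
\prod_{k\le m}\xi_k\le\exp\Big\{\frac{1+\eta^{-1}\log i}{c}\Big\}\prod_{k\le m}\chi(X_k,Z_{k-1},s_k).
\]
If $\sum_{k\le m}s_k\le n^2$, then $Z_m\in[0,1+in^2]^N$. By Lemma~\ref{lem:lift}, the operator
\[
h\mapsto\EE_{\,\cdot}\Big[h(X_m)\,\one\Big\{\sum_{k\le m}s_k\le n^2\Big\}\prod_{k\le m}\xi_k\Big]
\]
has norm on $L^2(\pi)$ at most
\begin{equation}\label{eq:epoch}
i\,(1+in^2)^{i/2}\exp\big\{i2^{i/2}+(1+2^{i/2}\log i)/c\big\}.
\end{equation}

Only finitely many initial epochs have $j\notin\cJ_i$. During these epochs, every kernel used is dominated by a fixed finite sum of kernels $K_{p_l}$, and the conditional expectation of $\xi_k$ given $\mathcal F_{k-1}$ and $X_k$ is at most $1/\inf w_j$. The corresponding operators therefore have norms bounded independently of $n$.

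The scores are refreshed at the start of each epoch. Hence the left side of \eqref{eq:moment} is at most the $L^2(\pi)$ norm of the initial density times the product of these operator norms. The logarithms of \eqref{eq:epoch}, summed over $i\le\log_2(n+1)$, are $O(\sqrt n\log n)$.
\end{proof}

\section{A lower bound for all slow schemes}\label{sec:lower}
We use the following law of large numbers. Its proof is the martingale decomposition of \cite{AM06}.

\begin{lemma}\label{lem:lln}
Let $Q_a$ be Markov kernels on a measurable space, indexed by a compact metric space, with $Q_a(x,\cdot)\ge\lambda$ for a fixed nonzero measure $\lambda$. Let $\nu_a$ be their invariant laws, and let $h_a$ be bounded measurable functions. Assume that $Q_a(x,\cdot)$, in total variation, and $h_a(x)$ are continuous in $a$, uniformly in $x$.

Suppose that, under probability measures $\QQ_n$, the process $(X_k,a_k)_{k\le n}$ is adapted, that $X_{k+1}$ has conditional law $Q_{a_k}(X_k,\cdot)$ for $k\ge1$, and that the average distance between $a_k$ and $a_{k-1}$ tends to $0$ in probability. Then
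\[
\frac1n\sum_{k=1}^n\big[h_{a_k}(X_k)-\nu_{a_k}(h_{a_k})\big]\to0
\]
in probability. The same holds with $a_{k-1}$ in place of $a_k$.
\end{lemma}

\begin{proof}
By Doeblin's condition, the series $\hat h_a=\sum_{l\ge0}(Q_a^lh_a-\nu_a(h_a))$ converges uniformly in $a$ and $x$. Thus $a\mapsto\hat h_a$ is bounded and uniformly continuous in the supremum norm. For $k<n$, the $k$-th summand equals
\[
\big[\hat h_{a_k}(X_k)-\hat h_{a_{k+1}}(X_{k+1})\big]+\big[\hat h_{a_{k+1}}-\hat h_{a_k}\big](X_{k+1})+\big[\hat h_{a_k}(X_{k+1})-Q_{a_k}\hat h_{a_k}(X_k)\big].
\]
The first terms telescope. The second terms have vanishing average by uniform continuity. The third terms are bounded martingale differences. The last statement follows from the uniform continuity of $a\mapsto h_a$.
\end{proof}

The next proof uses a change of measure that leads to the same weighted limit $\mu$ whatever kernels the scheme selects.

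\begin{proposition}[Lower bound]\label{prop:lower}
Assume (H1). For every slow scheme, every $\mu\in\cP(S)$ and every $\delta>0$,
\[
\liminf_{n\to\infty}\frac1n\log\PP\Big(\dist(M^n,\mu)<\delta,\ \ \dist(L^n,\mu)<\sqrt{\ell^*(\mu)/2}+\delta\Big)\ge-\ell^*(\mu).
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:approx}, we may assume that $\mu=g^2\pi$ is regular. Let $C=\{g>0\}$, and abbreviate $\kappa_\theta=\kappa_\theta(\mu)=\langle g,K_\theta g\rangle$, so that $\kappa_\theta\ge e^{-\ell^*(\mu)}$. By (H1), $K_\theta g>0$ on $S$. Define
\begin{equation}\label{eq:tilt}
Q_\theta(x,dy)=\frac{K_\theta(x,dy)g(y)}{K_\theta g(x)},\qquad
\nu_\theta=\frac{g\,K_\theta g}{\kappa_\theta}\,\pi,\qquad
\zeta_\theta=\frac{\kappa_\theta\,g}{K_\theta g}.
\end{equation}
Then $Q_\theta$ is $\nu_\theta$-reversible, and
\begin{equation}\label{eq:same}
\zeta_\theta\,\nu_\theta=\mu\qquad\text{for every }\theta\in\Theta.
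\end{equation}
On the compact set $C$, the kernels $Q_\theta$ dominate a fixed positive multiple of $\pi|_C$. The functions $K_\theta g$ and $\zeta_\theta$ are bounded away from $0$ and $\infty$ on $C$, uniformly in $\theta$. All three objects are continuous in $\theta$, uniformly on $C$.

Write $\zeta_k=\zeta_{\theta_{k-1}}(X_k)$, and define $\QQ_n$ on $\mathcal F_n$ by the density
\[
D_n=\prod_{k=1}^n\frac{g(X_k)}{K_{\theta_{k-1}}g(X_{k-1})}\cdot\frac{1}{\zeta_k}\,e^{\tau_k-\tau_k/\zeta_k},
\]
with $D_n=0$ if $X_k\notin C$ for some $1\le k\le n$. Under $\QQ_n$, the state $X_k$ has conditional law $Q_{\theta_{k-1}}(X_{k-1},\cdot)$. Given $\mathcal F_{k-1}$ and $X_k$, the variable $\tau_k/\zeta_k$ is standard exponential. In particular, $T_n/n$ is bounded by a constant with probability tending to one. By \eqref{eq:slow}, Lemma~\ref{lem:lln} applies on $C$. All limits below are in $\QQ_n$-probability.

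\emph{The weighted measure.} Let $f$ be bounded and measurable. The variables $(\tau_k-\zeta_k)f(X_k)$ are martingale differences with bounded variances. By Lemma~\ref{lem:lln} and \eqref{eq:same}, $\frac1n\sum_k\tau_kf(X_k)\to\mu(f)$. Hence $T_n/n\to1$ and $\dist(M^n,\mu)\to0$.

\emph{The unweighted measure.} Let $\bar\nu_n=\frac1n\sum_k\nu_{\theta_k}$. Lemma~\ref{lem:lln} and the compactness of $C$ give $\dist(L^n,\bar\nu_n)\to0$. By the invariance of $\nu_\theta$ and \eqref{eq:same},
\[
0\le\int R\big(Q_\theta(x,\cdot)\,\|\,K_\theta(x,\cdot)\big)\nu_\theta(dx)=\nu_\theta\Big(\log\frac{g}{K_\theta g}\Big)=-\log\kappa_\theta-R(\nu_\theta\,\|\,\mu).
\]
Thus $R(\nu_\theta\,\|\,\mu)\le\ell^*(\mu)$ for all $\theta$, and \eqref{eq:pinsker} gives $\|\bar\nu_n-\mu\|_{TV}\le\sqrt{\ell^*(\mu)/2}$.

\emph{The cost.} Substituting the definition of $\zeta_k$, we obtain
\[
\log D_n=-\sum_{k=1}^n\log\kappa_{\theta_{k-1}}+\sum_{k=1}^n\log\frac{K_{\theta_{k-1}}g(X_k)}{K_{\theta_{k-1}}g(X_{k-1})}+T_n-\sum_{k=1}^n\frac{\tau_k}{\zeta_k}.
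\]
The first term is at most $n\ell^*(\mu)$. The second is $o(n)$, by the two forms of Lemma~\ref{lem:lln} with $h_\theta=\log K_\theta g$. Here the single term $\log K_{\theta_0}g(X_0)$ is harmless, since it is finite and its law does not depend on $n$. Finally, $T_n$ and $\sum_k\tau_k/\zeta_k$ are both $n+o(n)$.

Let $A_n$ be the event in the statement. We have shown that, for every $\sigma>0$,
\[
\QQ_n\big(A_n\cap\{D_n\le e^{n(\ell^*(\mu)+\sigma)}\}\big)\to1 .
\]
Hence $\PP(A_n)\ge(1-o(1))e^{-n(\ell^*(\mu)+\sigma)}$, which completes the proof.
\end{proof}

\section{Optimal tuning of Metropolis-Hastings algorithms}\label{sec:main}
\subsection{The envelope theorem}
We can now combine the upper and lower bounds.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $\ell^*=\sup_{p\in P}\ell_p$.
\begin{itemize}
\item[(i)] For every slow scheme and every open set $G\subset\cP(S)$,
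\[
\liminf_{n\to\infty}\frac1n\log\PP(M^n\in G)\ge-\inf_{G}\ell^* .
\]
\item[(ii)] The weighted version of Algorithm~\ref{alg} is slow, and for every Borel set $A\subset\cP(S)$ and $\delta>0$,
\[
\limsup_{n\to\infty}\frac1n\log\PP(M^n\in A)\le-\inf_{A^\delta}\ell^* .
\]
\item[(iii)] The unweighted version is slow and satisfies the bound in (ii) with $L^n$ in place of $M^n$.
\end{itemize}
For compact $A$, one can replace $A^\delta$ by $A$. In particular, if $S$ is compact, then under the weighted version $\{M^n\}$ satisfies an LDP with speed $n$ and rate function $\ell^*$.
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:lower}. Slowness was shown in Section~\ref{sec:scheme}. For the bounds in (ii) and (iii), let $0\le t<\inf_{A^\delta}\ell^*$; if there is no such $t$, there is nothing to prove. Every $\mu\in A$ is at distance at least $\delta$ from $\{\ell^*\le t\}$. By Proposition~\ref{prop:finite}, $A$ is covered by finitely many of the sets $\{\mu:\mu(w_j)\le e^{-t}\}$. By Proposition~\ref{prop:upper}, each of these has probability at most $e^{-nt+o(n)}$. For compact $A$, lower semicontinuity gives $\inf_{A^\delta}\ell^*\to\inf_A\ell^*$ as $\delta\to0$.
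\end{proof}

When $P=\{p\}$ there is no adaptation, and Theorem~\ref{thm:main} identifies $\ell_p$ as the rate function of $M^n$ for the fixed kernel $K_p$. For general $P$, it says that Algorithm~\ref{alg} attains, at every $\mu$, the rate of the hyperparameter that is best for that $\mu$. For the error criterion of \cite{M24} we obtain the following.

\begin{corollary}[Solution of the tuning problem]\label{cor:ball}
Assume (H1) and (H2), and define
\[
E^*(\varepsilon)=\inf_{\mu\notin B_\varepsilon(\pi)}\ \sup_{p\in P}\ell_p(\mu),\qquad
\varepsilon^*(t)=\sup\{\dist(\mu,\pi):\ell^*(\mu)\le t\}.
\]
\begin{itemize}
\item[(a)] At every continuity point $\varepsilon$ of the monotone function $E^*$, the weighted version of Algorithm~\ref{alg} satisfies
\[
\lim_{n\to\infty}-\frac1n\log\PP\big(M^n\notin B_\varepsilon(\pi)\big)=E^*(\varepsilon),
\]
and no slow scheme has a larger exponent.
\item[(b)] If $\varepsilon>\varepsilon^*(t)$, the unweighted version satisfies $\PP(L^n\notin B_\varepsilon(\pi))\le e^{-nt+o(n)}$. If $\varepsilon<\varepsilon^*(t)-\sqrt{t/2}$, every slow scheme satisfies $\PP(L^n\notin B_\varepsilon(\pi))\ge e^{-nt+o(n)}$.
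\end{itemize}
\end{corollary}

\begin{proof}
Let $\delta>0$. By Theorem~\ref{thm:main}, the exponent in (a) is at least $E^*(\varepsilon-\delta)$ for Algorithm~\ref{alg}, and at most $E^*(\varepsilon+\delta)$ for every slow scheme. This proves (a). The first claim in (b) is part (iii) of the theorem with $\delta<\varepsilon-\varepsilon^*(t)$. For the second, apply Proposition~\ref{prop:lower} to a measure $\mu$ with $\ell^*(\mu)\le t$ and $\dist(\mu,\pi)>\varepsilon+\sqrt{t/2}$.
\end{proof}

The gap $\sqrt{t/2}$ in (b) does not depend on the target, the kernels or the dimension. It is negligible when $t\ll\varepsilon^*(t)^2$, that is, when the algorithms are much slower than independent sampling.

\begin{remark}
Exchanging the supremum and the infimum can give a strict gain even over fixed mixtures. Let $\pi$ be uniform on three points, with the discrete metric, and let $K_j$ fix $j$ and resample the other two states $x,y$ uniformly. Near $\pi$, to second order, $\ell_j(\mu)$ equals $\frac38(\mu(x)-\mu(y))^2$. Every $\mu\notin B_\varepsilon(\pi)$ has two masses that differ by at least $3\varepsilon/2$, with equality when mass $\varepsilon$ is moved to one state equally from the other two. Hence $E^*(\varepsilon)\sim\frac{27}{32}\varepsilon^2$ as $\varepsilon\to0$. For a fixed $\theta$, moving this mass to a state $j$ with $\theta(j)\ge1/3$ costs at most $(\frac{18}{32}+o(1))\varepsilon^2$. The strict gap persists after a small perturbation of the kernels that ensures (H1).
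\end{remark}

\begin{remark}
All exponents are per MH step, and are limits as $n\to\infty$ for a fixed target. Step $n$ of Algorithm~\ref{alg} also evaluates at most $\log_2(n+1)$ functions $w_j$. These are integrals against the proposal, of the type used in \cite[Section 4.2]{M24}. Given the functions $V_p$, they involve $\pi$ only through the Hastings ratio. We do not account for their cost, and we make no claim about running time or asymptotic variance.
\end{remark}

\subsection{Attainable rate functions for the unweighted empirical measure}
It is natural to ask whether $L^n$ can attain $\sup_pI_p$. In general it cannot.

\begin{proposition}\label{prop:counter}
There is a family of three kernels on four points, satisfying (H1) and (H2), for which no tuning scheme satisfies the large deviation upper bound for $L^n$ with rate function $\sup_pI_p$.
\end{proposition}

\begin{proof}
Let $S'=P=\{1,2,3\}$ and $S=\{0\}\cup S'$, with $\pi(0)=1/2$ and $\pi=1/6$ on $S'$. For $x,y\in S'$, let $K_p(x,y)=1/4$ if exactly one of $x,y$ equals $p$, and let $K_p(x,y)=\delta$ otherwise, where $\delta>0$ is small. Send the remaining mass to $0$, and complete the kernel by $K_p(0,x)=K_p(x,0)/3$ for $x\in S'$. Each $K_p$ is positive and $\pi$-reversible, and $K_p(x,S')\ge1/4$ for all $x$. Hence every scheme has $\PP(L^n(S')=1)\ge4^{-n}$.

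If $\mu(S')=1$, choose $p$ with $\mu(p)\le1/3$, and let $D=(S'\setminus\{p\})^2$. Every $\gamma$ in \eqref{eq:Ip} has $\gamma(D)\ge1/3$, whereas $(\mu\otimes K_p)(D)\le2\delta$. Thus $I_p(\mu)\ge\frac13\log\frac1{2\delta}-\log2$, which exceeds $\log4$ for small $\delta$.
\end{proof}

The next theorem determines what can be attained. The condition $K_\theta\preceq e^{-f}$ says that the logarithmic spectral radius of $e^fK_\theta$ on $L^2(\pi)$ is nonpositive. In words, a convex rate is attainable by adaptation exactly when each of its affine minorants is attainable by some fixed mixture.

\begin{theorem}\label{thm:attain}
Assume (H1), let $S$ be compact, and let $\Psi:\cP(S)\to[0,\infty]$ be convex and lower semicontinuous. Set
\[
\mathcal C_\Psi=\{f\in C(S):\mu(f)\le\Psi(\mu)\text{ for all }\mu\in\cP(S)\}.
\]
The following are equivalent.
\begin{itemize}
\item[(a)] Some slow scheme satisfies $\limsup_n\frac1n\log\PP(L^n\in A)\le-\inf_A\Psi$ for all closed sets $A$.
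\item[(b)] For every $f\in\mathcal C_\Psi$ there is a $\theta\in\Theta$ with $K_\theta\preceq e^{-f}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} Let $f\in\mathcal C_\Psi$. By (a) and the upper bound in Varadhan's lemma,
\begin{equation}\label{eq:varadhan}
\EE\,e^{nL^n(f)}\le e^{o(n)} .
\end{equation}
Suppose that $e^{f/2}K_\theta e^{f/2}$ has norm larger than $1$ for every $\theta$. This operator is self-adjoint and preserves positivity, so its norm is the supremum of its quadratic form over nonnegative unit vectors. By density, for each $\theta$ there is a $g\in\cU$ with $\pi(g^2)=1$ and $\langle g,K_\theta g\rangle>\pi(e^{-f}g^2)$. By compactness and the Lebesgue number lemma, there are $\sigma,\rho>0$ and a finite set $\mathcal G$ of such functions with the following property: on every ball of radius $\rho$ in $\Theta$, a single $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:gain}
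\langle g,K_\theta g\rangle\ge e^\sigma\,\pi(e^{-f}g^2).
\end{equation}

Choose an adapted sequence $g_k\in\mathcal G$ such that $(\theta_k,g_k)$ satisfies \eqref{eq:gain}, making a new choice only when $\theta_k$ has moved by at least $\rho$ since the previous choice. By \eqref{eq:slow}, there are $o(n)$ changes on $\{T_n\le2n\}$. Change measure with the density
\[
D_n=\prod_{k=1}^n\frac{g_{k-1}(X_k)}{K_{\theta_{k-1}}g_{k-1}(X_{k-1})},
\]
which leaves the law of the holding times unchanged. For $a=(\theta,g)$, let $Q_a$ and $\nu_a$ be given by \eqref{eq:tilt}. Lemma~\ref{lem:lln} applies with $a_k=(\theta_k,g_k)$. In probability under the new measure, it gives
\[
L^n(f)-\frac1n\log D_n=\frac1n\sum_{k=1}^n\nu_{a_k}\Big(f+\log\frac{K_{\theta_k}g_k}{g_k}\Big)+o(1).
\]
By Jensen's inequality, the $k$-th summand is at least $\log[\langle g_k,K_{\theta_k}g_k\rangle/\pi(e^{-f}g_k^2)]\ge\sigma$. Hence $\EE\,e^{nL^n(f)}\ge e^{n\sigma+o(n)}$, contradicting \eqref{eq:varadhan}.

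\emph{(b) implies (a).} Let $f_1=0,f_2,\dots$ be uniformly dense in the convex set $\mathcal C_\Psi$. By convex duality, $\Psi(\mu)=\sup_j\mu(f_j)$. Fix $N$, let $b=\max_{j\le N}\|f_j\|_\infty$, and write $f_\alpha=\sum_{j\le N}\alpha_jf_j$ for $\alpha$ in the probability simplex. Apply (b) to $f_\alpha$ at the points of a sufficiently fine finite net, and interpolate the resulting mixtures by a Lipschitz partition of unity. By Lemma~\ref{lem:order}, this gives a map $\vartheta_N$, Lipschitz in total variation, with
\[
K_{\vartheta_N(\alpha)}\preceq e^{1/N-f_\alpha}\qquad\text{for all }\alpha.
\]

Modify Algorithm~\ref{alg} as follows. In epoch $i$, use $N=N_i$ scores, the kernel $K_{\vartheta_N(\alpha(Z))}$, and the update $Z^j\gets Z^j-f_j(X_k)$. Let $N_i$ increase to infinity so slowly that $N_i$, $b$ and the Lipschitz constant of $\vartheta_{N_i}$ are at most $i$. Within an epoch, $\theta$ changes by $O(i^22^{-i/2})$ per step, so the scheme is slow.

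Apply Lemma~\ref{lem:lift} with $s=1$, $F=-(f_j)_{j\le N}$, $B=e^{1+b}$, $A=[-bm,1+bm]^N$ and
\[
w(x,z)=e^{1/N-f_{\alpha(z)}(x)},\qquad \chi(x,z,1)=e^{\Phi(z)-\Phi(z+F(x))}.
\]
Here $\log\chi=\int_0^1f_{\alpha(z+tF(x))}(x)\,dt$, and the derivative of the integrand lies in $[0,\eta b^2]$. So \eqref{eq:schur} holds with $\log\beta=1/N+\eta b^2$. For $j\le N$, telescoping gives
\[
\sum_{k\le m}f_j(X_k)\le1+\eta^{-1}\log N+\sum_{k\le m}\log\chi(X_k,Z_{k-1},1).
\]
Hence, for $m\le2^i$, the operator $h\mapsto\EE_{\,\cdot}[h(X_m)\exp\sum_{k\le m}f_j(X_k)]$ has norm at most $\exp\{2^i/N_i+O(i^22^{i/2})\}$. Treating the initial epochs and multiplying over epochs as in Proposition~\ref{prop:upper}, we obtain \eqref{eq:varadhan} for every $f=f_j$.

Finally, if $A\subset\cP(S)$ is closed and $t<\inf_A\Psi$, then $A$ is covered by finitely many of the sets $\{\mu:\mu(f_j)>t\}$. Markov's inequality gives (a).
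\end{proof}

\section{An illustrative example: Tuning the Random Walk Metropolis algorithm}\label{sec:example}
We conclude by showing that adaptation can improve the exponent by an unbounded factor, also for the unweighted empirical measure.

Let $S$ be the product of $d$ unit circles, with the flat metric and angular coordinates $x_1,\dots,x_d$, and let $\pi(x)\propto\exp(\sum_i\cos x_i)$. Consider the Random Walk Metropolis kernels $K_\Sigma$ with wrapped $\mathcal N(0,\Sigma)$ increments, where $\Sigma$ ranges over the set $P_a$ of covariance matrices with eigenvalues in $[a,1]$, for some $a>0$. Assumptions (H1) and (H2) hold. We estimate the $d$ expectations $\pi(\sin x_i)=0$, so the error event is
\[
A_\varepsilon=\Big\{\mu:\ \max_{i\le d}|\mu(\sin x_i)|\ge\varepsilon\Big\}.
\]

\begin{proposition}[A gain of order $d$]
There are absolute constants $c,C,\varepsilon_0,d_0>0$ such that the following hold for $d\ge d_0$, $0<\varepsilon\le\varepsilon_0$, and all $a>0$ small enough depending on $d$ and $\varepsilon$.
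\begin{itemize}
\item[(a)] For every fixed covariance, and every fixed mixture of covariances,
\[
\liminf_{n\to\infty}\frac1n\log\PP(L^n\in A_\varepsilon)\ge-\frac{C\varepsilon^2}{d}.
\]
\item[(b)] The unweighted version of Algorithm~\ref{alg}, with $P=P_a$, satisfies
\[
\limsup_{n\to\infty}\frac1n\log\PP(L^n\in A_\varepsilon)\le-c\,\varepsilon^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Represent each coordinate of an increment $z$ by its shortest angle, so that $\cos(z_i/2)\in[0,1]$. Let $\Lambda(\lambda)=\log\int e^{\lambda\cos y}dy$, where the integral is over the circle. In stationarity, the increment $z$ is accepted with probability
\[
\int\min\{\pi(x),\pi(x+z)\}\,dx\le\int\sqrt{\pi(x)\pi(x+z)}\,dx=\prod_{i=1}^de^{\Lambda(\cos(z_i/2))-\Lambda(1)}\le e^{-c_0|z|^2}.
\]
The last step, with an absolute constant $c_0>0$, uses that $\Lambda$ is convex and $\Lambda(1)>\Lambda(0)$. The stationary mean squared jump of any $K_\theta$ is therefore at most $\sup_{y\ge0}ye^{-c_0y}\le1/c_0$. Some coordinate $i$ then has mean squared jump at most $1/(c_0d)$.

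Let $v=\pi(\sin^2x_i)$ and $b=2\varepsilon/v$, and take $\varepsilon_0=v/4$, so that $b\le1/2$. The measure $\mu=(1+b\sin x_i)\pi$ has $\mu(\sin x_i)=2\varepsilon$. The function $\sqrt{1+b\sin x_i}$ is $b$-Lipschitz in $x_i$, so \eqref{eq:dirichlet} gives $\ell_\theta(\mu)\le C\varepsilon^2/d$ for large $d$.

Apply Proposition~\ref{prop:lower} to the family consisting of $K_\theta$ alone. By Strassen's coupling theorem, $|\nu(\sin x_i)-\mu(\sin x_i)|\le3\dist(\nu,\mu)$ for every $\nu$. For large $d$ we have $3\sqrt{\ell_\theta(\mu)/2}<\varepsilon$. For small $\delta$, the event in that proposition therefore implies $L^n\in A_\varepsilon$.

(b) Let $K^{(1)}$ be the one-dimensional Random Walk Metropolis kernel for the marginal of $\pi$, with unit proposal variance. It is Feller and satisfies Doeblin's condition. Hence $h=\sum_{l\ge0}(K^{(1)})^l\sin$ is continuous and solves $h-K^{(1)}h=\sin$. Let $H=\|h\|_\infty$, an absolute constant.

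Given $\mu\in A_\varepsilon$, choose $i$ and $b=\pm\varepsilon/(4H)$ such that $b\,\mu(\sin x_i)\ge\varepsilon^2/(4H)$. Set $u(x)=1+bh(x_i)$, so that $u\ge1/2$. Let $K^0_i$ be the kernel that applies $K^{(1)}$ to coordinate $i$ and fixes the others. Then
\[
\frac{K_i^0u}{u}=1-\frac{b\sin x_i}{u}\le1-b\sin x_i+2Hb^2,
\qquad\text{so}\qquad
\mu\Big(\frac{K_i^0u}{u}\Big)\le1-\frac{\varepsilon^2}{8H}.
\]
Let $\Sigma_i\in P_a$ be diagonal, with entry $1$ in position $i$ and $a$ elsewhere. As $a\to0$, $K_{\Sigma_i}u\to K_i^0u$ uniformly, because $u$ and the acceptance probability are uniformly continuous. There are only $2d$ possible functions $u$. For small $a$, Proposition~\ref{prop:var} thus gives
\[
\ell^*(\mu)\ge\ell_{\Sigma_i}(\mu)\ge\frac{\varepsilon^2}{9H}\qquad\text{for all }\mu\in A_\varepsilon .
\]
Since $A_\varepsilon$ is compact, Theorem~\ref{thm:main}(iii) completes the proof.
\end{proof}

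The factor $1/d$ in (a) is the familiar cost of random walk proposals \cite{RGG97}: a fixed proposal has to divide a bounded mean squared jump among $d$ coordinates. The adaptive scheme can spend this budget on whichever coordinate is currently estimated badly, and by Theorem~\ref{thm:main} it achieves the rate $\ell^*$ without knowing that coordinate in advance.

\end{document}
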